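# A Dichotomy for Policy Iteration in Domain Randomized Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the forms of domain randomization under which policy iteration solves every linear quadratic problem. The active system is selected from a finite set by an arbitrary stationary process, and the feedback gain may depend on a label of that system. If the current label makes the past and the future of the process conditionally independent, full-step policy iteration converges linearly to the optimum from every gain of finite cost. For every other process and labeling, some plant has a suboptimal local minimum and a suboptimal fixed point. If such a process has rational probabilities, the optimal cost is also NP-hard to approximate within a constant factor, which depends only on the process and the labeling. This holds even for open-loop stable plants with bounded matrices and well-conditioned weights. With one common controller, the tractable case is exactly independent resampling at every step, and the hardness extends to linear controllers with arbitrary memory and time variation. In particular, it holds for the average LQR cost of two fixed systems.

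## I. Introduction

Domain randomization (DR) trains one controller on many simulated systems. The designer decides how the system is redrawn over time and what the controller is told about the draw. We ask which of these decisions leave the resulting control problem solvable.

For the linear quadratic regulator (LQR), most recent work draws a system once and holds it fixed. Pasdar and Adib Yaghmaie [1] extend policy iteration (PI) to this setting. They prove subsequential convergence to stationary points, obtain global convergence by assuming gradient dominance, and name time-varying domains as a future direction. Global convergence of gradient methods is known when the systems are close to one another, for static gains [2], finite-memory controllers [3] and federated updates [4]. Both [2] and [3] ask whether such a restriction is fundamental.

Some other forms of randomization need no closeness assumption. Riccati theory and Hewer's iteration [5] extend to systems redrawn independently at every step [6], [7], and to Markov jumps with an observed mode [8]. For hidden or clustered modes, matrix inequalities give sufficient conditions, which are exact in special cases such as the two just mentioned [9], [10]. On the negative side, simultaneous and ordinary static output-feedback stabilization are NP-hard [11], [12]. These results do not locate the boundary between the easy and the hard forms of randomization.

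In this paper, we locate that boundary. A *scheme* consists of a stationary process on finitely many domains and a labeling of the domains, with one gain per label. We call it *separating* if the current label makes the past and the future of the process conditionally independent.

1. For every separating scheme, full-step PI converges linearly to the optimum from any gain of finite cost (Theorem 1).
2. For every other scheme, some plant has a suboptimal local minimum and a suboptimal fixed point of PI (Theorem 2).
3. For every non-separating scheme with rational probabilities, the optimal cost is NP-hard to approximate within a factor $1+c$, even on well-conditioned, open-loop stable plants. The constant $c>0$ depends only on the scheme. With a single label, the same holds over all linear controllers (Theorem 3).

The first statement is classical in substance. The contribution is the converse, which holds for each fixed scheme and assumes neither the Markov property nor ergodicity. For a common controller, it says that any temporal dependence, however weak, makes the problem hard in the worst case. When the number of fixed systems is part of the input and conditioning is unrestricted, we also rule out exponential approximation factors (Theorem 4).

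The proof uses one temporal correlation to embed a two-stage signaling problem in a plant whose state is fully observed. That problem is a matrix version of Witsenhausen's example [13], restricted to linear strategies. It in turn encodes a weighted orthogonal Procrustes problem. Closely related Procrustes problems were recently shown to be NP-hard [14], [15]. We need a gap proportional to the dimension for data of bounded norm, and we prove that version directly. The use of property (T) in this step is borrowed from the construction of quantum expanders [16].

Section II sets up the problem, and Section III treats separating schemes. Section IV proves the converse. Section V applies the results to Markov and fixed domains, and Section VI concludes.

## II. Preliminaries

**Notations:** The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. We often use $\|XY\|_*\le\|X\|_F\|Y\|_F$. We write $\operatorname{sym}X=(X+X^\top)/2$, $[X,Y]=XY-YX$ and $[M]=\{1,\dots,M\}$. Indicators are denoted by $\mathbf 1$.

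### A. Randomization Schemes

A *scheme* is a stationary process $(\theta_t)_{t\in\mathbb Z}$ on $[M]$ together with a map $\sigma$ from $[M]$ onto a set of labels. We put $s_t=\sigma(\theta_t)$ and assume $\pi_s=\mathbb P(s_0=s)>0$ for every label. The scheme is *rational* if every finite word of domains has rational probability.

**Definition 1.** A scheme is *separating* if $(\theta_t)_{t<0}$ and $(\theta_t)_{t\ge0}$ are conditionally independent given $s_0$.

With a single label, a scheme is separating exactly when the process is i.i.d.

### B. Plants and Controllers

A *plant* consists of matrices $(A_j,B_j)_{j\in[M]}$ and $Q,R,W\succ0$. Its dynamics and cost are

$$
x_{t+1}=A_{\theta_t}x_t+B_{\theta_t}u_t+w_{t+1},\qquad
J=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\,[x_t^\top Qx_t+u_t^\top Ru_t].
$$

Here $x_0=w_0$, and the $w_t\sim\mathcal N(0,W)$ are independent of each other and of $\theta$.

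A *scheduled gain* $K=(K_s)$ applies $u_t=K_{s_t}x_t$. For a single label we also consider general *linear controllers* $u_t=\sum_{\tau=0}^tK_{t,\tau}x_\tau$ with arbitrary deterministic coefficients.

For a scheduled gain, let $F_t=A_{\theta_t}+B_{\theta_t}K_{s_t}$ and $\Phi_t=F_{t-1}\cdots F_0$, with $\Phi_0=I$. Stationarity gives

$$
J(K)=\sum_{t\ge0}\mathbb E\operatorname{Tr}\big(\Phi_t^\top(Q+K_{s_t}^\top RK_{s_t})\Phi_tW\big)\in(0,\infty].\tag{1}
$$

We write $J_\star=\inf_KJ(K)$. The *frozen scheme* has one label and a domain that is uniformly distributed and constant in time. For that scheme and $W=I$, (1) is the sample-average objective of [1], [2].

For an integer $\kappa$, a plant is *$\kappa$-conditioned* if

$$
\|A_j\|,\|B_j\|\le\kappa,\qquad \kappa^{-1}I\preceq Q,R,W\preceq\kappa I,
$$

and every product of $\kappa$ of the matrices $A_j$ vanishes. In particular, $K=0$ stabilizes such a plant under arbitrary switching. In all our constructions $W^{1/2}$ is diagonal and rational, so rescaling the state gives $W=I$ at the price of a larger $\kappa$.

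### C. Results Used

**Fact 1** (Powers–Størmer [17]). For $X,Y\succeq0$, $\|X-Y\|_F^2\le\|X^2-Y^2\|_*$.

**Fact 2** (Property (T) of $SL_3(\mathbb Z)$ [18]). Let $\gamma_1,\dots,\gamma_6$ be the elementary matrices $I+e_ie_j^\top$, $i\ne j$. There is an absolute constant $C_T$ with the following property. In every finite-dimensional orthogonal representation of $SL_3(\mathbb Z)$, the squared distance from a vector $\xi$ to the invariant vectors is at most $C_T\sum_i\|\gamma_i\xi-\xi\|^2$.

**Fact 3** (Bounded-degree MAX-CUT [19], [20]). There is a constant $c_{\rm cut}>0$ for which the following is NP-hard. Given a graph with $N$ vertices and maximum degree three, and a number $t\in[0,3N/2]$, decide whether the least number of edges left uncut by a bipartition is at most $t$ or at least $t+c_{\rm cut}N$.

## III. Dynamic Programming for Separating Schemes

### A. Policy Iteration

Policy evaluation forms the series solutions of

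$$
\mathbf P_t=Q+K_{s_t}^\top RK_{s_t}+F_t^\top\mathbf P_{t+1}F_t,\qquad
\mathbf\Sigma_{t+1}=W+F_t\mathbf\Sigma_tF_t^\top .
$$

Thus $\mathbf P_t$ depends on the domains from time $t$ on, and $\mathbf\Sigma_t$ on those before time $t$. Policy improvement solves, for each label $s$,

$$
\mathbb E\Big[\mathbf 1_{s_0=s}\big((R+B_{\theta_0}^\top\mathbf P_1B_{\theta_0})\widehat K_s+B_{\theta_0}^\top\mathbf P_1A_{\theta_0}\big)\mathbf\Sigma_0\Big]=0,\tag{2}
$$

and moves to $K+\alpha(\widehat K-K)$. Whenever the expectations are finite, (2) is a positive definite linear equation and has a unique solution. For the frozen scheme, this is Algorithm 1 of [1].

### B. Global Convergence

The next proof is the monotonicity argument of [5], [8], adapted to Definition 1. Let $P^K_s=\mathbb E[\mathbf P_0\mid s_0=s]$, so that $J(K)=\sum_s\pi_s\operatorname{Tr}(P^K_sW)$.

**Theorem 1 (Global Convergence).** Let the scheme be separating and let $J(K^0)<\infty$. Choose $\beta>1$ with $P_s^{K^0}\preceq\beta Q$ for all $s$. Then PI with $\alpha=1$ is well defined, its costs are nonincreasing, and

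$$
J(K^i)-J_\star\le\beta(1-1/\beta)^iJ_\star .
$$

Moreover, $J_\star$ is attained. No controller, linear or not, that computes $u_t$ from $x_0,\dots,x_t$, $s_t$ and $(\theta_\tau)_{\tau<t}$ has a smaller cost.

**Proof.** On tuples $P=(P_s)$, ordered componentwise, define the monotone maps

$$
(\mathcal L_KP)_s=\mathbb E[F_0^\top P_{s_1}F_0\mid s_0=s],\qquad
(\mathcal T_KP)_s=Q+K_s^\top RK_s+(\mathcal L_KP)_s .
$$

Separation gives $\mathbb E[\mathbf P_1\mid\theta_0,s_1]=P^K_{s_1}$, and likewise for the truncated series. Hence $P^K=\lim_t\mathcal T_K^t0$. It follows that $P^K=\mathcal T_KP^K$ when $J(K)<\infty$, and that $P^K\preceq P$ whenever $P\succeq0$ and $\mathcal T_KP\preceq P$.

Suppose $J(K)<\infty$. Then $\mathbf P_1$ and $\mathbf\Sigma_0$ are integrable. By separation, the expectation in (2) factors, and the invertible matrix $\mathbb E[\mathbf\Sigma_0\mid s_0=s]$ cancels. What remains says that $\widehat K$ minimizes $K'\mapsto\mathcal T_{K'}P^K$ in the semidefinite order.

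Write $P^i=P^{K^i}$. We have $\mathcal T_{K^{i+1}}P^i\preceq\mathcal T_{K^i}P^i=P^i$, so $P^{i+1}\preceq P^i$. Therefore

$$
P^{i+1}\preceq\mathcal T_{K^{i+1}}P^i\preceq\mathcal T_KP^i\quad\text{for every }K.\tag{3}
$$

The $P^i$ decrease to a limit $P^\star$. By continuity, the $K^i$ converge to the minimizer $K^\star$ of $\mathcal T_KP^\star$, and $P^\star=\mathcal T_{K^\star}P^\star$.

Since $Q\preceq P^\star_s\preceq\beta Q$, we have $\mathcal L_{K^\star}P^\star\preceq(1-1/\beta)P^\star$ and $P^0-P^\star\preceq\beta P^\star$. By (3), $P^{i+1}-P^\star\preceq\mathcal L_{K^\star}(P^i-P^\star)$. Induction gives

$$
P^i-P^\star\preceq\beta(1-1/\beta)^iP^\star .
$$

Let $J^\circ=\sum_s\pi_s\operatorname{Tr}(P_s^\star W)$, so that $J(K^\star)\le J^\circ$. It remains to show that every controller in the statement has cost at least $J^\circ$. Take one of finite cost and put $V_t=\mathbb E[x_t^\top P^\star_{s_t}x_t]$. By separation and completion of the square, its expected stage cost at time $t$ is at least $J^\circ+V_t-V_{t+1}$. Finite cost and $Q\succ0$ imply $\liminf_TV_T/T=0$. Summing over $t$ gives $J\ge J^\circ$. ∎

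For a $\kappa$-conditioned plant one can take $K^0=0$ and $\beta=\kappa^{2\kappa+1}+1$. The number of iterations needed for a given relative accuracy is then independent of the dimension.

## IV. Theoretical Analysis of Non-Separating Schemes

We now fix a non-separating scheme. We extract a finite correlation from it, build a plant that exploits this correlation, and reduce the cost of that plant to a function on the orthogonal group. Unless stated otherwise, constants in $O(\cdot)$ depend only on the scheme.

### A. A Finite Witness

**Lemma 1 (Witness).** There are a label $o$, nonempty words $a=a_0\cdots a_{\ell-1}$ and $b=b_0\cdots b_{k-1}$, and an index $1\le r\le\ell$ with the following properties.

First, $\sigma(a_0)=\sigma(b_0)=o$, and $r$ is the first positive index with $\sigma(a_r)=o$, or $r=\ell$ if there is none. Second, put $p=\mathbb P(\theta_0\cdots\theta_{k-1}=b\mid s_0=o)$ and

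$$
\begin{aligned}
g_t&=\mathbf 1[\theta_t\cdots\theta_{t+k-1}=b]-p\,\mathbf 1[s_t=o],\\
E&=\{\theta_i=a_i\text{ for }0\le i<\ell,\ s_\ell=o\},\\
E'&=\{\theta_i=a_i\text{ for }r\le i<\ell,\ s_\ell=o\}.
\end{aligned}
$$

Then

$$
\mathbb E[g_\ell\mathbf 1_E]\ne0,\qquad \mathbb E[g_\ell\mathbf 1_{E'}]=0.\tag{4}
$$

**Proof.** Conditional independence must fail for some pair of cylinder events. So there are $o$, $b$ with $\sigma(b_0)=o$, and a nonempty word $a'$, such that $g_0$ has nonzero integral over the event that the past ends with $a'$.

The variable $g_0$ vanishes unless $s_0=o$. On that event, Poincaré recurrence almost surely provides a latest time at or before $-|a'|$ with label $o$. Partition according to the word read from that time to time $-1$. At least one of these countably many words gives a nonzero integral.

Let $a$ be a shortest word that starts with label $o$ and gives a nonzero integral. This is the first part of (4). The second part follows from minimality if $r<\ell$, and from $\mathbb Eg_\ell=0$ if $r=\ell$. ∎

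With a single label, $r=1$ and $E=E'\cap\{\theta_0=a_0\}$.

### B. Construction of the Plant

The plant depends on a diagonal $d\times d$ matrix $\Lambda$ with $I\preceq\Lambda\preceq11I$, a $d\times d$ matrix $C$ with $\|C\|\le1$, and a small rational $\delta>0$. It will encode the minimization of $\psi(Z\Lambda)$ over orthogonal $Z$, where

$$
H=\Lambda^2,\qquad\psi(X)=-2\operatorname{Tr}(X^\top HX)-2\langle C,X\rangle .
$$

Define two functions of the domain as follows.

- With one label, $\chi_v(j)=1$ and $\chi_y(j)=\mathbf 1[j=a_0]-\mathbb P(E\mid E')$.
- With several labels, $\chi_v(j)=\chi_y(j)=\mathbf 1[j=a_0]$.

For $\bullet\in\{v,y\}$, let

$$
\xi_\bullet=\chi_\bullet(\theta_0)\,\mathbf 1[\theta_i=a_i\text{ for }1\le i<\ell,\ s_\ell=o].
$$

In both cases, (4) gives

$$
\nu:=\mathbb E[g_\ell\xi_v\xi_y]=\mathbb E[g_\ell\mathbf 1_E]\neq0,\qquad
\mu:=\mathbb E\xi_y^2>0,\qquad\mu':=\mathbb P(E')>0 .
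$$

Set

$$
G=H+\tfrac{\mu'}{\mu}I,\qquad\widetilde G=\tfrac\mu\nu G,\qquad
\widetilde R=\mu'I-2\delta H,\qquad X_0=\delta\widetilde R^{-1}C .
$$

We take $\delta<1$ small enough that $\widetilde R\succeq\mu'I/2$. Expanding the square shows that, for every deterministic matrix $\Psi$,

$$
\mathbb E\|\xi_y\Psi-g_\ell\xi_v\widetilde G\|_F^2=\mu\|\Psi-G\|_F^2+c_1,\tag{5}
$$

where $c_1\ge0$ is independent of $\Psi$ and $c_1=O(d)$.

The state consists of blocks $v^0,\dots,v^{\ell+k}$, $y^1,\dots,y^\ell$ and $e^1,\dots,e^k$. The input consists of blocks $u'$ and $u''$. All blocks lie in $\mathbb R^d$. In domain $j$, the simultaneous noise-free update is

$$
\begin{aligned}
v^0&\leftarrow0,\\
v^1&\leftarrow\chi_v(j)\,\widetilde Gv^0,\\
y^1&\leftarrow\chi_y(j)\,(u'+X_0v^0),\\
(v^{i+1},y^{i+1})&\leftarrow\mathbf 1[j=a_i]\,(v^i,y^i),&&1\le i<\ell,\\
v^{\ell+i+1}&\leftarrow\mathbf 1[j=b_i]\,v^{\ell+i},&&0\le i<k,\\
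e^1&\leftarrow\mathbf 1[\sigma(j)=o]\,(u''+p\,v^\ell),\\
e^{i+1}&\leftarrow e^i,&&1\le i<k .
\end{aligned}
$$

With $z=e^k-v^{\ell+k}$, the stage cost is

$$
\|z\|^2+\pi_o^{-1}u'^\top\widetilde Ru'+\delta^6(\|x\|^2+\|u''\|^2).
$$

The noise coordinates are independent. Their variance is $1$ on $v^0$ and $y^r$, $\delta^{-4}$ on $v^r,e^1,\dots,e^k$, and $\delta^6$ elsewhere.

The inputs never affect the $v$-blocks, and every noise-free trajectory satisfies

$$
z_{t+k}=\mathbf 1[s_t=o]\,u''_t-g_t\,v^\ell_t .\tag{6}
$$

Thus $u''$ must predict $g_tv_t^\ell$. The past domains help with this prediction, and $u'$ can probe them through the $y$-blocks.

Assign *level* $i$ to $v^i$ and $y^i$, level $\ell+i$ to $e^i$, level $0$ to $u'$ and level $\ell$ to $u''$. Every $A_j$ and $B_j$ raises the level by one, while $Q,R,W$ preserve it. Hence the plant is $\kappa$-conditioned, with $\kappa$ depending only on the scheme and $\delta$.

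### C. Reduction to the Orthogonal Group

For a scheduled gain $K$, let $X(K)$ be $X_0$ plus the block of $K_o$ that maps $v^0$ to $u'$. Let $K^{X,Y}$ be the gain that applies

$$
u'=(X-X_0)v^0,\qquad u''=Yy^\ell
$$

at label $o$, and zero at the other labels. Define the two-stage cost

$$
\mathcal F(X,Y,L)=\mu\|YX+L-G\|_F^2+\mu'\|Y\|_F^2+\operatorname{Tr}\big((X-X_0)^\top\widetilde R(X-X_0)\big).
$$

The next lemma shows that an arbitrary gain is governed by the same two-stage cost, up to a small perturbation $L$.

**Lemma 2 (Two-Stage Bounds).** Let $c_0=c_1+\delta^{-4}d\,(k+\mathbb E[g_\ell^2\mathbf 1_{E'}])$.

(a) If $\|X\|,\|Y\|\le11$, then $J(K^{X,Y})\le c_0+\mathcal F(X,Y,0)+O(\delta^2d)$.

(b) For every scheduled gain $K$ of finite cost, there are $Y$ and $L$ with

$$
J(K)\ge c_0+\mathcal F(X(K),Y,L),\qquad\|L\|_*=O\big(\delta^2(d+J(K)-c_0)\big).
$$

(c) With one label, every linear controller has $J\ge c_0+\inf_{X,Y}\mathcal F(X,Y,0)$.

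**Proof.** Given $\theta$, the closed loop is linear in the independent noise vectors. The expected cost is therefore a sum, weighted by the noise variances, of the expected costs of *impulse responses*. These are the matrix-valued noise-free trajectories that vanish before some time and then start with $I_d$ in one block.

Let group $\tau$ consist of the impulse in $v^0$ at time $\tau$ and the impulses in $y^r,v^r,e^1,\dots,e^k$ at time $\tau+r$. Distinct groups are disjoint. We bound from below the weighted cost that a group incurs up to time $\tau+\ell+k$. A bound valid for every group is also a bound on $J$. Since $\theta$ is stationary, we shift time so that $\tau=0$.

*Impulses at time $r$.* Consider the impulse in block $\rho$. On $E'$, the input $u''_\ell$ equals a deterministic matrix $Y_\rho$. Put $Y=Y_{y^r}$. On $E'$, the block $v^\ell_\ell$ equals $I$ if $\rho=v^r$ and vanishes otherwise. By (6) and $\mathbb E[g_\ell\mathbf 1_{E'}]=0$, the impulses in $y^r$, $v^r$ and $e^i$ cost at least

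$$
\mu'\|Y\|_F^2,\qquad
\mu'\|Y_{v^r}\|_F^2+d\,\mathbb E[g_\ell^2\mathbf 1_{E'}],\qquad
\mu'\|Y_{e^i}\|_F^2+d,
$$

respectively. The last term $d$ arises because $z=I$ at time $r+k-i<\ell+k$.

*The impulse at time $0$.* On $\{s_0=o\}$, write $u'_0=X-X_0$ and $u''_0=V$. The terms involving $u'_0$ and $z_k$ cost

$$
\operatorname{Tr}\big((X-X_0)^\top\widetilde R(X-X_0)\big)+\pi_o\|V\|_F^2 .
$$

It remains to bound the cost of $z_{\ell+k}$.

Suppose first that there is one label. At time $1$ we have $y^1=\chi_y(\theta_0)X$, $v^1=\widetilde G$ and $e^1=V$. Apart from $y^1$, nothing in $(x_0,x_1)$ depends on $\theta_0$. By linearity, on $E'$,

$$
z_{\ell+k}=Y_\circ+\xi_yYX-g_\ell\xi_v\widetilde G
$$

for a deterministic matrix $Y_\circ$, whatever memory the controller has. Both $\xi_y$ and $g_\ell\xi_v$ vanish off $E'$ and have mean zero. The cross terms with $Y_\circ$ therefore vanish, and by (5) the cost is at least $\mu\|YX-G\|_F^2+c_1$. In this case we put $L=0$.

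Suppose next that there are several labels, so that the controller is a scheduled gain. On $E$, the inputs at times $0<t<r$ do not enter the state, because the label differs from $o$. The only nonzero blocks at time $r$ are then $y^r=X$, $v^r=\widetilde G$ and, if $r\le k$, $e^r=V$. Since $E\subseteq E'$, on $E$ we have

$$
u''_\ell=YX+L,\qquad L=Y_{v^r}\widetilde G+Y_{e^r}V,
$$

where $Y_{e^r}=0$ if $r>k$. By (5), the cost of $z_{\ell+k}$ is at least $\mu\|YX+L-G\|_F^2+c_1$.

In both cases, the weighted cost of the group is at least

$$
c_0+\mathcal F(X,Y,L)+\pi_o\|V\|_F^2+\delta^{-4}\mu'\big(\|Y_{v^r}\|_F^2+\|Y_{e^r}\|_F^2\big).\tag{7}
$$

This proves (c) and the first inequality in (b). All terms in (7) are nonnegative. With $\mathcal J=J(K)-c_0$, it follows that $\|V\|_F=O(\sqrt{\mathcal J})$ and that $\|Y_{v^r}\|_F$ and $\|Y_{e^r}\|_F$ are $O(\delta^2\sqrt{\mathcal J})$. Since $\|\widetilde G\|_F=O(\sqrt d)$, the bound on $\|L\|_*$ follows.

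For (a), first omit the cost term and the noise of size $\delta^6$. Under $K^{X,Y}$, the impulses in $v^0$, $y^r$ and $v^r$ each produce one possibly nonzero value of $z$, namely

$$
\xi_yYX-g_\ell\xi_v\widetilde G,\qquad\mathbf 1_{E'}Y,\qquad-g_\ell\mathbf 1_{E'}I .
$$

Each impulse in $e^i$ costs $d$, and only the impulse in $v^0$ excites $u'$. The total is exactly $c_0+\mathcal F(X,Y,0)$. The closed-loop matrices are bounded and raise levels, so all responses are bounded and end after $\ell+k+1$ steps. The omitted terms therefore contribute $O(\delta^6\delta^{-4}d)$. ∎

For orthogonal $Z$, write $K_Z=K^{Z\Lambda,\,\Lambda Z^\top}$. Let $\psi_\star=\min_Z\psi(Z\Lambda)$.

**Lemma 3 (Orthogonal Reduction).** There is an explicit $\bar c$, with $\delta^{-4}d\le\bar c=O(\delta^{-4}d)$, such that the following hold.

(a) For every orthogonal $Z$, $J(K_Z)\le\bar c+\delta\psi(Z\Lambda)+O(\delta^2d)$.

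(b) If $J(K)\le\max_ZJ(K_Z)$, then some orthogonal $Z$ satisfies

$$
\|X(K)-Z\Lambda\|_F^2=O(\delta^{1/2}d),\qquad J(K)\ge\bar c+\delta\psi(Z\Lambda)-O(\delta^{5/4}d).
$$

(c) Every scheduled gain has $J\ge\bar c+\delta\psi_\star-O(\delta^{5/4}d)$. With one label, so does every linear controller.

**Proof.** Put $\Delta=YX+L-H$. Expanding the squares gives the identity

$$
\mathcal F=c_2+\mu\|\Delta\|_F^2+\mu'\|Y-X^\top\|_F^2-2\mu'\operatorname{Tr}L+\delta\psi(X),\tag{8}
$$

where

$$
c_2=2\mu'\operatorname{Tr}H+d\mu'^2/\mu+\operatorname{Tr}(X_0^\top\widetilde RX_0)=O(d).
$$

Let $\bar c=c_0+c_2$. Part (a) follows from (8) and Lemma 2(a).

Suppose now that

$$
\mathcal F(X,Y,L)\le c_2+O(\delta d),\qquad\|L\|_*=O(\delta^2d).\tag{9}
$$

Since $\widetilde R\succeq\mu'I/2$, the definition of $\mathcal F$ gives $\|X\|_F^2=O(d)$, and hence $|\psi(X)|=O(d)$. By (8), both $\|\Delta\|_F^2$ and $\|Y-X^\top\|_F^2$ are $O(\delta d)$. Consequently,

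$$
\|X^\top X-H\|_*=\|\Delta-L-(Y-X^\top)X\|_*=O(\delta^{1/2}d).
$$

Write $X=Z(X^\top X)^{1/2}$ with $Z$ orthogonal. Fact 1 gives $\|X-Z\Lambda\|_F^2=O(\delta^{1/2}d)$, so $|\psi(X)-\psi(Z\Lambda)|=O(\delta^{1/4}d)$. Using (8) once more,

$$
\mathcal F(X,Y,L)\ge c_2+\delta\psi(Z\Lambda)-O(\delta^{5/4}d).
$$

Under the hypothesis of (b), part (a) and Lemma 2(b) give (9). This proves (b). For the first claim in (c), apply (b) to $K$ if $J(K)\le J(K_I)$, and to $K_I$ otherwise. The second claim follows from Lemma 2(c), because every pair with $\mathcal F(X,Y,0)\le c_2+\delta\psi_\star$ satisfies (9). ∎

### D. Suboptimal Fixed Points

The case $d=1$ already gives an unconditional converse to Theorem 1.

**Theorem 2 (Failure of Policy Iteration).** For every non-separating scheme, there is a plant on which $J$ has a finite local minimum that is not global. On the same plant, PI has a fixed point of finite, suboptimal cost, for every step size.

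**Proof.** Take $d=1$ and $\Lambda=C=1$, so that $\psi(1)=-4$ and $\psi(-1)=0$. Let

$$
\mathcal N=\{K:\ J(K)\le J(K_{-1}),\ X(K)\le0\},
$$

where $K_{\pm1}$ are the gains $K_Z$ for $Z=\pm1$. By (1), $J$ is lower semicontinuous and coercive. Thus $\mathcal N$ is compact, and it contains $K_{-1}$. For small $\delta$, Lemma 3 shows that every $K\in\mathcal N$ satisfies $X(K)\le-1/2$ and

$$
J(K)\ge\bar c-O(\delta^{5/4})>\bar c-4\delta+O(\delta^2)\ge J(K_{+1}).
$$

A minimizer over $\mathcal N$ therefore minimizes $J$ on the open set $\{X(K)<0\}$ and is not globally optimal.

For the fixed point, let $\mathcal G$ be the subspace of gains that preserve levels and vanish at labels other than $o$. On $\mathcal G$, the closed loop raises levels, so all series are finite and $J$ is a polynomial. Let $K$ minimize $J$ on $\mathcal N\cap\mathcal G$. As above, $K$ is suboptimal and is a local minimizer within $\mathcal G$.

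Termwise differentiation of (1), with stationarity, shows that the derivative at $K$ in a direction $K'\in\mathcal G$ is $2\sum_s\langle\Gamma_s,K'_s\rangle$, where

$$
\Gamma_s=\mathbb E\big[\mathbf 1_{s_0=s}(RK_s+B_{\theta_0}^\top\mathbf P_1F_0)\mathbf\Sigma_0\big].
$$

For $s\neq o$, we have $K_s=0$ and $B_{\theta_0}=0$ on $\{s_0=s\}$, so $\Gamma_s=0$. The matrices $\mathbf P_1$ and $\mathbf\Sigma_0$ preserve levels, $F_0$ raises them, and $B_{\theta_0}^\top$ lowers them. Hence $\Gamma\in\mathcal G$, and local minimality forces $\Gamma=0$. This is (2) with $\widehat K=K$. ∎

### E. Hardness of Approximation

We next show that the difficulty is not specific to PI.

**Lemma 4 (Orthogonal Gap Problem).** There is an absolute constant $c_\star>0$ for which the following is NP-hard. Given rational $\Lambda,C$ as in Section IV-B and a rational $\tau$ with $|\tau|=O(d)$, decide whether $\psi_\star\le\tau$ or $\psi_\star\ge\tau+c_\star d$.

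**Proof.** All constants in this proof are absolute. Take a graph as in Fact 3, with adjacency matrix $\mathsf A$. For $\varsigma\in\{\pm1\}^N$, let $\mathrm{unc}(\varsigma)$ count the uncut edges, and let $\mathrm{unc}_\star$ be its minimum.

*Step 1: Seven matrices that enforce signs.* Choose a prime $q\in[N,2N]$. The projective plane over $\mathbb F_q$ has $D=q^2+q+1$ points, and $SL_3(\mathbb Z)$ acts on them doubly transitively. For $i\le6$, let $\Pi_i$ be the Kronecker product of $I_N$ with the permutation matrix of $\gamma_i$.

Let $D'$ be the power of two in $(D/2,D]$. Then $D'>N$. Assign to the vertices $v$ distinct nonconstant rows $h_v$ of the Sylvester–Hadamard matrix of order $D'$, padded with zeros to length $D$. Let $\Pi_7$ be the diagonal matrix with entries $h_v(x)$, and put $S_\varsigma=\operatorname{diag}(\varsigma)\otimes I_D$. We claim that every orthogonal $S$ of order $ND$ satisfies

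$$
\min_\varsigma\|S-S_\varsigma\|_F^2=O\Big(\sum_{i=1}^7\|[S,\Pi_i]\|_F^2\Big).\tag{10}
$$

Let $\bar S$ be the orthogonal projection of $S$ onto the matrices commuting with $\Pi_1,\dots,\Pi_6$. Fact 2, applied to the conjugation action, bounds $\|S-\bar S\|_F^2$ by the right side of (10). The same bound then holds for $\|[\bar S,\Pi_7]\|_F^2$.

By double transitivity, block $(u,v)$ of $\bar S$ has a constant diagonal entry $\zeta_{uv}$ and a constant off-diagonal entry $\zeta'_{uv}$. Therefore

$$
\|[\bar S,\Pi_7]\|_F^2=\sum_{u,v}\Big(\zeta_{uv}^2\sum_x(h_u(x)-h_v(x))^2+\zeta_{uv}'^2\sum_{x\ne y}(h_u(x)-h_v(y))^2\Big).
$$

The rows $h_v$ are orthogonal and sum to zero. Hence the first inner sum is $2D'\ge D$ for $u\neq v$, and the second is at least $2D'(D-1)\ge D(D-1)$. It follows that

$$
\|\bar S-\operatorname{diag}(\zeta_{vv})\otimes I_D\|_F\le\|[\bar S,\Pi_7]\|_F .
$$

Take $\varsigma_v$ to be the sign of $\zeta_{vv}$, with ties broken arbitrarily. Then $S_\varsigma$ is a nearest orthogonal matrix to $\operatorname{diag}(\zeta_{vv})\otimes I_D$, so it is at least as close to that matrix as $S$ is. The triangle inequality proves (10).

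*Step 2: A problem in eleven orthogonal blocks.* Put $\Pi_8=\mathsf A\otimes I_D$ and $d=11ND$. For $\lambda\in(0,1)$ and $S=\operatorname{diag}(S_1,\dots,S_{11})$ with orthogonal blocks, define

$$
\begin{aligned}
\mathcal E(S)&=\sum_{i=1}^9\|S_{10}^\top-S_i\|_F^2+\|S_{11}^\top-S_9\|_F^2+\sum_{i=1}^7\|S_{11}^\top\Pi_i-\Pi_iS_i\|_F^2,\\
2f(S)&=\mathcal E(S)+\lambda^2\|S_{11}^\top\Pi_8+\Pi_8S_8\|_F^2 .
\end{aligned}
$$

If every $S_i$ equals $S_\varsigma$, then $2f=8\lambda^2D\,\mathrm{unc}(\varsigma)$.

For general $S$, the matrices $S_1,\dots,S_9,S_{11}^\top$ are within $O(\sqrt{\mathcal E})$ of $S_9$ in Frobenius norm. Hence $\|[S_9,\Pi_i]\|_F=O(\sqrt{\mathcal E})$ for $i\le7$. By (10), all these matrices are within $O(\sqrt{\mathcal E})$ of a single $S_\varsigma$. Since $\|\Pi_8\|\le3$,

$$
2f\ge\mathcal E+8\lambda^2D\,\mathrm{unc}(\varsigma)-O(\lambda^2\sqrt{d\mathcal E})\ge8\lambda^2D\,\mathrm{unc}_\star-O(\lambda^4d).
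$$

Thus

$$
\min f=4\lambda^2D\,\mathrm{unc}_\star+O(\lambda^4d).\tag{11}
$$

Each term of $2f$ has the form $\|S_j^\top U_{ji}+U_{ij}^\top S_i\|_F^2$, and different terms use different pairs $i<j$. Assemble these coefficients into an $11\times11$ block matrix $U$, with all other blocks zero. Then $\|U\|=O(1)$, the diagonal blocks of $U$ vanish, and

$$
f(S)=\|\operatorname{sym}(S^\top U)\|_F^2 .
$$

*Step 3: Removing the block constraint.* Let $\Lambda=\operatorname{diag}(I,2I,\dots,11I)$. Let $\mathcal D$ be the operator that multiplies block $(i,j)$ by $|i^2-j^2|$. It is self-adjoint and is bounded in the spectral norm by an absolute constant. It commutes with transposition and with multiplication by block-diagonal matrices. For small $\eta>0$, set

$$
C=\eta(\mathcal DU)\Lambda^{-1},\qquad\phi(Z)=\|\mathcal DZ-\eta U\|_F^2 .
$$

Since $\|\mathcal DZ\|_F=\|[H,Z]\|_F$, every orthogonal $Z$ satisfies

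$$
\phi(Z)=\psi(Z\Lambda)+2\|H\|_F^2+\eta^2\|U\|_F^2.\tag{12}
$$

We claim that

$$
\min_Z\phi(Z)=\eta^2\min f+O(\eta^3d).\tag{13}
$$

For the upper bound, fix $S$. Let $\Omega$ be the skew-symmetric matrix with zero diagonal blocks for which $\mathcal D\Omega$ is the skew-symmetric part of $S^\top U$. For $Z=S\exp(\eta\Omega)$,

$$
\mathcal DZ-\eta U=-\eta S\operatorname{sym}(S^\top U)+O(\eta^2)
$$

in the spectral norm. Hence $\phi(Z)\le\eta^2f(S)+O(\eta^3d)$.

For the lower bound, let $Z$ be a minimizer. From $\phi(Z)\le\phi(I)=\eta^2\|U\|_F^2$, its off-diagonal blocks have total squared norm $O(\eta^2d)$. Let $S_i$ be an orthogonal polar factor of $Z_{ii}$. The singular values $\omega$ of the blocks $Z_{ii}$ lie in $[0,1]$, so

$$
\sum_i\|Z_{ii}-S_i\|_F^2=\sum(1-\omega)^2\le\sum(1-\omega^2)=\sum_{i\ne j}\|Z_{ij}\|_F^2 .
$$

Thus $\Xi=S^\top Z-I$ has $\|\Xi\|_F^2=O(\eta^2d)$. Orthogonality gives $\operatorname{sym}\Xi=-\frac12\Xi^\top\Xi$. Keeping only the symmetric part,

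$$
\begin{aligned}
\phi(Z)=\|\mathcal D\Xi-\eta S^\top U\|_F^2
&\ge\big\|\tfrac12\mathcal D(\Xi^\top\Xi)+\eta\operatorname{sym}(S^\top U)\big\|_F^2\\
&\ge\eta^2f(S)-\eta\,\|\Xi\|_F^2\,\|\mathcal D\operatorname{sym}(S^\top U)\|\\
&\ge\eta^2f(S)-O(\eta^3d).
\end{aligned}
$$

This proves (13).

Finally, take $\eta=\lambda^4$. By (11) and (13),

$$
\min\phi=4\lambda^{10}D\,\mathrm{unc}_\star+O(\lambda^{12}d).
$$

Between the two cases of Fact 3, the main term differs by at least $\frac4{11}c_{\rm cut}\lambda^{10}d$. Fix a rational $\lambda$ so small that each error term is below a third of this difference and $\|C\|\le1$. Then (12) yields $\tau$ and $c_\star$. All data are rational and computable in polynomial time. ∎

**Theorem 3 (Hardness).** For every rational non-separating scheme, there are constants $\kappa$ and $c>0$ for which the following is NP-hard. Given a rational $\kappa$-conditioned plant and a rational $\bar J>0$, distinguish between two cases:

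(i) some scheduled gain has $J\le\bar J$;

(ii) every scheduled gain has $J>(1+c)\bar J$.

With one label, the statement remains true when (ii) ranges over all linear controllers.

**Proof.** Build the plant of Section IV-B from an instance of Lemma 4. Fix a rational $\delta$, depending only on the scheme, such that the error terms in Lemma 3(a) and (c) are below $\delta c_\star d/3$ and $\delta|\tau|<\bar c$. The plant is rational, has $(2\ell+2k+1)d$ states, and is $\kappa$-conditioned for a fixed $\kappa$. Both the plant and $\bar c$ are computable in polynomial time.

Let $\bar J=\bar c+\delta\tau+\delta c_\star d/3$. If $\psi_\star\le\tau$, Lemma 3(a) gives (i). If $\psi_\star\ge\tau+c_\star d$, Lemma 3(c) gives $J>\bar J+\delta c_\star d/3$ for every controller under consideration. Since $0<\bar J=O(\delta^{-4}d)$, this is (ii) with $c$ of order $\delta^5$. ∎

## V. Applications

### A. Markov Domains

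**Corollary 1.** Let $\theta$ be a stationary Markov chain with transition matrix $(p_{ij})$, in which every domain has positive probability. The scheme is separating if and only if any two domains with the same label have proportional columns in $(p_{ij})$.

**Proof.** Conditional independence of $\theta_{-1}$ and $\theta_0$ given $s_0=s$ says that the matrix with entries $\mathbb P(\theta_{-1}=i)\,p_{ij}$, for $i\in[M]$ and $\sigma(j)=s$, has rank one. This is the column condition. Conversely, suppose $p_{ij}$ factors into a function of $i$ and a function of $j$ for $\sigma(j)=s$. By the Markov property, the probability of every finite path with $s_0=s$ then factors into a past term and a future term. ∎

Grouping the proportional columns therefore gives the unique coarsest labeling for which PI succeeds on every plant.

For example, suppose a simulator redraws the domain uniformly with a rational probability $\varrho$ at each step and otherwise keeps it. If $\varrho=1$, Theorem 1 applies to one common gain. If $\varrho<1$, every $2\times2$ principal minor of $(p_{ij})$ is positive, so no two columns are proportional. Sharing a gain between any two domains then makes the problem NP-hard.

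### B. Frozen Domains

The frozen scheme is rational and non-separating for every $M\ge2$. Theorem 3 therefore applies to the objective of [1], [2] with just two systems, and to the history-dependent controllers of [3]. One can take $\ell=k=1$, so the plant of Theorem 2 has five states and two inputs. Gradient dominance fails on every sublevel set that contains its suboptimal local minimum.

The gap becomes much larger when $M$ is part of the input and conditioning is unrestricted.

**Theorem 4 (Many Frozen Systems).** Fix an integer $c\ge1$. Given $M$ rational systems with $n$ states and nilpotent $A_j$, and rational $Q,R,W\succ0$, it is NP-hard to approximate the optimal sample-average cost within a factor $2^{n^c}$. This holds for every class of linear controllers that contains the static gains.

**Proof.** We reduce from positive one-in-three satisfiability [21] with $N$ variables. For a column vector $X$ and a row vector $Y$, both indexed by $0,\dots,N$, consider the equations

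$$
Y_iX_i=1\ \ (0\le i\le N),\qquad Y_0X_i=Y_iX_0\ \ (1\le i\le N),
$$

together with $Y_0(X_i+X_j+X_k)=-1$ for each clause $\{i,j,k\}$. Write them as $YT_lX=t_l$, $l\in[m]$, where $m=O(N^3)$. A satisfying assignment gives a solution with entries $\pm1$.

Conversely, suppose all residuals are at most $1/4$ in absolute value. The numbers $Y_0X_i$ and $Y_iX_0$ differ by at most $1/4$, and their product lies in $[(3/4)^2,(5/4)^2]$. Hence $Y_0X_i$ is within $1/2$ of its sign. In each clause, the sum of these signs is an odd integer within $7/4$ of $-1$, so it equals $-1$. The formula is therefore satisfiable.

Use $M=2m$ systems, indexed by $(l,\pm)$, with scalar states $v^0,v^1,e$ and a state $y\in\mathbb R^{N+1}$:

$$
v^0\leftarrow0,\qquad v^1\leftarrow v^0,\qquad y\leftarrow\pm T_lu',\qquad e\leftarrow u''\mp t_lv^1 .
$$

The stage cost is $e^2+\varepsilon^2(\|x\|^2+\|u\|^2)$. The noise variance is $1$ on $v^0$ and $\varepsilon^2$ elsewhere.

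If the formula is satisfiable, the gain $u'=Xv^0$, $u''=Yy$ has cost at most $\varepsilon^2n^{O(1)}$.

For an arbitrary linear controller, the value of $e$ two steps after an impulse in $v^0$ has the form $Y_\circ\pm(YT_lX-t_l)$, where $Y_\circ$, $X$ and $Y$ do not depend on the system. If the formula is unsatisfiable, the mean square of this value is at least $1/(16m)$. Hence $J\ge1/(16m)$. Taking $\varepsilon=2^{-n^c-n}$ completes the reduction. ∎

## VI. Conclusion

For stationary randomization over finitely many domains, policy iteration converges globally on every plant exactly when the label separates the past from the future. For every other rational scheme, approximating the optimal cost within some constant factor is NP-hard, even on well-conditioned stable plants. For a common controller, linear memory and time variation do not remove the hardness. Unless P = NP, efficient global guarantees such as those sought in [1]–[4] must therefore restrict the plant, already for two systems.

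These are worst-case statements. The constant in Theorem 3 is small and has not been optimized, and the lower bounds do not cover nonlinear controllers. We leave open the best achievable approximation ratio for a given scheme, and whether the same criterion governs the complexity of mean-square stabilization.
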